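\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dN}{d_{\mathrm{N}}}
\newcommand{\dDS}{d_{\mathrm{DS}}}
\newcommand{\tenure}{\textsc{Tenure}}
\newcommand{\locus}{\textsc{Locus}}

\title{\tenure{}: A Holdout-Free Loss Score for Retrained Predictors\\
under Finite Natarajan Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wrappers that flag unreliable predictions are usually calibrated on data that the
predictor has never seen. A model retrained on every new observation leaves no such
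data. We introduce \tenure{}, a loss-scale score for this situation. The observations
are i.i.d.\ on a countable space, and each prediction is within the loss tolerance of at
most $r$ labels. The predictor may change arbitrarily after every observation, and the
score may query its earlier versions. Given a reference class of Natarajan dimension
$d\ge1$ whose best error rate is $\eta$, the expected number of wrong accept/flag
decisions in $n$ rounds is $O(n\eta+d\log^3(2rn))$, for every distribution. When
$\eta=0$ and the loss separates labels, this is optimal up to logarithmic factors for
every class, and infinite Natarajan dimension forces linearly many wrong decisions.
The errors of a retrained model can therefore be flagged even for some classes that
cannot be learned. No such guarantee holds if earlier versions are discarded, if only
losses are recorded, or if $r$ is unbounded. The procedure is explicit but not
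computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

The user of a prediction $g(x)$ wants to know whether its realized loss
$Z=L(g(X),Y)$ will exceed a tolerance $\tau$. \citet{barreto2026} address this with
\locus{}. They fit a model for $Z$ given $X$, calibrate it into a score $U(x)$ on the
loss scale, and accept the prediction when $U(x)\le\tau$. For every distribution, the
probability of accepting a prediction with $Z>\tau$ is then at most a chosen level
$\alpha$.

Two assumptions underlie this approach. The first concerns usefulness. A rule that flags
everything also meets the guarantee, and the results showing that \locus{} accepts the
right inputs assume a consistent loss model. The second is that $g$ is fixed and
independent of the calibration data. This is expensive: the \locus{} experiments reserve
more data for calibration and validation than for training. It also fails once the model
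is retrained on the outcomes observed in deployment, because the model can then memorize
every point on which it could be checked.

We ask what remains possible without either assumption. \emph{When can the errors of a
model be flagged accurately, if the model is trained on all the data available to the
flagger?}

One answer is to learn the label separately and compare it with each prediction. This is
unaffected by retraining, but it requires solving the prediction problem. If the labels
are generated by a function in a class $\cH$, that is possible exactly when the DS
dimension of $\cH$ is finite \citep{brukhim2022}. We show that flagging a retrained model
is governed by the Natarajan dimension, which can equal one when the DS dimension is
infinite.

\paragraph{Our approach: certifying labels by their age.}
The current model may have seen all the data, but a label that it proposes at $x$ may
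have been proposed before. Every observation made since the first proposal is fresh
evidence about that label. \tenure{} tests proposed labels against this evidence at
geometrically growing time scales. The difficulty is that the model can keep proposing
new labels, so even a small error probability per test could accumulate. We therefore
let each test learn from the failures of its predecessors. Wrong labels that pass and
correct labels that fail both raise a bounded potential. As a result, all the tests at one
time scale share a single error budget.

\subsection{Novelty and Contributions}

Throughout, the data are i.i.d.\ on a countable space, and each prediction is within
tolerance of at most $r$ labels. The contributions are as follows.

\begin{itemize}
\item \textbf{A loss score that survives arbitrary retraining.}
Let $\cH$ have Natarajan dimension $d\ge1$ and best error rate $\eta$. Outside an expected
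$O(n\eta+d\log^3(2rn))$ of $n$ rounds, the score either equals the realized loss or
correctly reports that it exceeds $\tau$ (Theorem~\ref{thm:main}). No observation is
withheld from the trainer, and no stability or privacy is required of it. The total number
of labels does not enter the bound.

\item \textbf{Loss control without a model.}
A simple guard keeps the fraction of rounds with an accepted large loss at most $\alpha$
on every data sequence. It multiplies the bound on wrong decisions by $O(1/\alpha)$
(Corollary~\ref{cor:guard}).

\item \textbf{A characterization.}
For noiseless labels and a loss that separates them, the minimax number of wrong decisions
is $\min\{d,n\}$ up to logarithmic factors, for every class
(Theorem~\ref{thm:char}). Its growth in $n$ is thus either at most polylogarithmic or
linear. The lower bound uses a fixed predictor, so retraining costs only logarithmic factors.

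\item \textbf{What a wrapper must keep.}
Even at Natarajan dimension one, linearly many wrong decisions can be unavoidable for a
wrapper that discards earlier models, or that records losses instead of labels. The same is
true if $r$ is unbounded (Theorem~\ref{thm:limits}).
\end{itemize}

\subsection{Relation to Other Work}

\textbf{Selective prediction and risk control.}
Reject options go back to \citet{chow1970}. \citet{geifman2017}, \citet{bai2026} and
\citet{barreto2026} control the risk of accepted predictions using calibration data on
which the predictor was not trained. Their finite-sample guarantees bound wrongful
acceptance. We bound wrongful acceptance and wrongful flagging together, relative to a
reference class.

\vspace{2mm}
\textbf{Inference without data splitting.}
The jackknife+ \citep{barber2021} and adaptive conformal inference \citep{gibbs2021} avoid
a fixed holdout set. They guarantee marginal or long-run coverage, which does not identify
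the predictions that are wrong. The reusable holdout \citep{dwork2015} handles adaptivity
by limiting what the analyst learns about the data. Our trainer sees all of it.

\vspace{2mm}
\textbf{Multiclass learning and verification.}
The two dimensions are due to \citet{natarajan1989} and \citet{daniely2014}.
\citet{brukhim2022} separated them, and \citet{pabbaraju2026} obtained the optimal sample
complexity in terms of the DS dimension $\dDS$. For noiseless labels, that result yields
$O(\dDS\log n)$ wrong decisions by learning the label. This is the best earlier general
bound we know for our problem. Closest to our setting is learning from a short menu of
labels, where the Natarajan dimension suffices \citep{brukhim2022,cohen2025}. There the menu
is fixed before the sample used to choose from it, and nothing is required at inputs whose
label is off the menu. Our menus grow adaptively with the sample, and inputs whose label is
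off the menu must be detected. \citet{balcan2026} study online learning of verifiers through
Littlestone-type dimensions of a class of verifiers.

\vspace{2mm}
\textbf{Techniques.}
Counting shattered sets to measure progress is an established idea \citep{alon2021}, and
\citet{goel2023} use a probability of shattering as a potential in prediction with
abstention. Our random stopping index is the usual online-to-batch device. The new
ingredient is a joint count of subsamples and shattered witnesses, together with a filter
that makes both kinds of error increase this count after normalization.

\section{Methodology}\label{sec:method}

The input space $\cX$, the label space $\cY$ and the set of possible predictions are
countable. In round $t=1,\dots,n$, a trainer releases a predictor $g_t$. A pair
$(X_t,Y_t)\sim P$ is then drawn independently of everything so far. The wrapper sees $X_t$
and accepts or flags, after which $Y_t$ becomes public. Put $Z_t=L(g_t(X_t),Y_t)$. A
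decision is \emph{wrong} if it accepts when $Z_t>\tau$ or flags when $Z_t\le\tau$.

The trainer is arbitrary. It may use all earlier pairs, the earlier decisions and random
draws of the wrapper, and knowledge of $P$. The wrapper does not know $P$ or how the trainer
works, but it may evaluate $g_1,\dots,g_t$ at any input. For a prediction $a$, let
\[
S(a):=\{y\in\cY: L(a,y)\le\tau\}.
\]

\begin{assumption}[Conditions on the loss]\label{ass:loss}\leavevmode
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item \textbf{Finitely many acceptable labels.} There is $r\ge1$ such that $|S(a)|\le r$
for all $a$.
\item \textbf{Separation.} For all $y\ne y'$, some $S(a)$ contains exactly one of $y,y'$.
\end{enumerate}
\end{assumption}

Condition (A2) is used only for lower bounds. Both conditions hold for the 0--1 loss with
$\tau=0$ and $r=1$, and for lists of at most $r$ labels judged by whether they contain $Y$.
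They also hold for absolute error on the integers, with $\tau\ge0$ and
$r=2\lfloor\tau\rfloor+1$.

The wrapper is given $n$, $r$ and a nonempty reference class $\cH\subseteq\cY^{\cX}$. The
predictors need not belong to $\cH$. The \emph{Natarajan dimension} $\dN$ is the supremum
of the $m$ for which there are inputs $x_1,\dots,x_m$ and labels $y_i\ne y_i'$ such that each
vector in $\prod_i\{y_i,y_i'\}$ equals $(h(x_1),\dots,h(x_m))$ for some $h\in\cH$. We write
\[
\eta:=\inf_{h\in\cH}P\bigl(Y\ne h(X)\bigr).
\]
The procedure does not use the value of $\eta$.

\subsection{Constructing the score}

\subsubsection*{Step 1: The support of a label}

A \emph{witness} is a triple $(x,y,y')$ with $y\ne y'$. Let $W$ be a finite list of
input--label pairs and $\Omega$ a finite list of witnesses. Sublists are sets of positions,
so repeated entries count separately. For sublists $T\subseteq W$ and $J\subseteq\Omega$,
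call $(T,J)$ \emph{compatible} if, for every way of choosing one label from each witness in
$J$, some $h\in\cH$ fits both the chosen labels and all pairs in $T$. Let $\cK(W,\Omega)$
be the set of compatible $(T,J)$. It contains $(\varnothing,\varnothing)$ and is closed under
shrinking $T$ or $J$. The \emph{support} of $(x,y)$ is
\[
q(W,\Omega;x,y):=
\frac{\bigl|\{(T,J)\in\cK(W,\Omega):\ (T+(x,y),\,J)\text{ is compatible}\}\bigr|}
{|\cK(W,\Omega)|},
\]
where $+$ denotes appending. Without witnesses, $q$ measures whether $y$ at $x$ is
consistent with random subsamples of $W$. With witnesses, the label must also leave the
recorded ambiguities unresolved.

\subsubsection*{Step 2: Certification at one scale}

Fix a scale $M\ge1$, and put $R=\lceil600\ln(2rn)\rceil$ and $\ell=(R+1)M$. Divide the
rounds into consecutive stages of length $\ell$, ignoring an incomplete last stage. The
scale maintains a witness list, initially $\Omega_{1,0}=\varnothing$, and a filter,
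initially $F_1=\cX\times\cY$. We write $W\cap F$ for the sublist of pairs of $W$ that lie in
$F$. Stage $c$ has five parts.

\begin{enumerate}
\item \emph{Freeze the candidates.} Let $C_c(x):=\bigcup_{s\le(c-1)\ell}S(g_s(x))$.

\item \emph{Collect witnesses.} For $i=1,\dots,M$, let $(x,y)$ be the $i$th pair of the
stage. Obtain $\Omega_{c,i}$ from $\Omega_{c,i-1}$ by appending $(x,y,y')$ for every
$y'\in C_c(x)\setminus\{y\}$.

\item \emph{Test.} Draw $I_c$ uniformly from $\{0,\dots,M-1\}$ and set
$\Omega_c^*:=\Omega_{c,I_c}$. Cut the remaining pairs of the stage into lists
$W^1,\dots,W^R$ of length $M$. A pair $(x,y)\in\cX\times\cY$ \emph{passes} if
\[
\widehat q_c(x,y):=\frac1R\sum_{k=1}^Rq(W^k\cap F_c,\Omega_c^*;x,y)\ \ge\ \frac34 .
\]

\item \emph{Certify.} If this scale has not yet issued a certificate at $x$, and $(x,y)$
passes for some $y\in C_c(x)$, issue a certificate at $x$ for the first such $y$ in a fixed
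order on $\cY$.

\item \emph{Update.} Let $F_{c+1}$ consist of the pairs in $F_c$ that pass, and set
$\Omega_{c+1,0}:=\Omega_{c,M}$.
\end{enumerate}

Each scale thus issues at most one certificate per input. Certificates and filters are
defined at all inputs, and are evaluated from the stored history only where needed.

\subsubsection*{Step 3: Combining the scales}

Run Step~2 in parallel for $M=2^j$, over all $j\ge0$ such that $\ell_j:=(R+1)2^j$ satisfies
$2\ell_j\le n$. A certificate of scale $2^j$ is \emph{live} during the $4\ell_j$ rounds
following the stage that issued it. The score is
\[
U_t(x):=\min\bigl\{L(g_t(x),y):\ y\text{ has a live certificate at }x\text{ in round }t\bigr\},
\qquad\min\varnothing:=\infty .
\]

\paragraph{Interpretation of $U_t(x)$.}
A finite score is a claim about the exact loss, and an infinite score is a claim that the
loss exceeds $\tau$. Accordingly, round $t$ is \emph{correctly scored} if $U_t(X_t)=Z_t$,
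or if $U_t(X_t)=\infty$ and $Z_t>\tau$. Let $N_n$ be the number of other rounds.

\begin{theorem}[Accuracy under arbitrary retraining]\label{thm:main}
Assume (A1) and $\dN\le d$, where $1\le d<\infty$. For every distribution $P$ and every
trainer,
\[
\E N_n\ \le\ C\bigl(n\eta+d\,\ln^2(2rn)\,\ln(2n)\bigr),
\]
where $C$ is a universal constant.
\end{theorem}

The theorem rests on a guarantee for a single scale. Call a scale \emph{good for} $(x,y)$
if it never certifies a label other than $y$ at $x$, and it certifies $y$ in the first stage
$c$ with $y\in C_c(x)$, if there is one. Otherwise call it \emph{bad for} $(x,y)$.

\begin{proposition}[One error budget for all stages]\label{prop:scale}
Under the conditions of Theorem~\ref{thm:main}, let $M\le n$ and $D:=d\ln(1+rn^2)$. If
$(X,Y)\sim P$ is independent of the whole run, then scale $M$ is bad for $(X,Y)$ with
probability at most $205\,D/M+142\,\eta$.
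\end{proposition}

A union bound over stages would multiply the error of one test by $n/\ell$. The proposition
avoids this factor, although the trainer sees every earlier test before choosing new
candidates. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Flagging rules based on $U_t(x)$}

The default rule accepts when $U_t(X_t)\le\tau$. It is right in every correctly scored
round, so it makes at most $N_n$ wrong decisions. In those same rounds, thresholding at
$\tau'$ is right for every stricter tolerance $\tau'\le\tau$.

If $\cH$ fits poorly, Theorem~\ref{thm:main} says little. A guard then restores a
time-averaged form of the \locus{} guarantee. Let $B_t$ be the number of rounds up to $t$
that were accepted and had loss above $\tau$, with $B_0=0$.

\begin{corollary}[Loss control]\label{cor:guard}
Fix $\alpha\in(0,1)$, and accept in round $t$ when $U_t(X_t)\le\tau$ and
$B_{t-1}+1\le\alpha t$. On every data sequence, $B_t\le\alpha t$ for all $t$, and the number
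of wrong decisions is at most $N_n+(N_n+1)/\alpha$.
\end{corollary}

\section{Optimality and Limits}

Let $V_n(\cH)$ be the minimax expected number of wrong decisions in $n$ rounds. The infimum
is over all wrappers, possibly randomized. The supremum is over all trainers and all $P$ with
$\eta=0$.

\begin{theorem}[Characterization]\label{thm:char}
Assume (A1) and (A2). For every class with $1\le\dN\le\infty$,
\[
\tfrac14\min\{\dN,n\}\ \le\ V_n(\cH)\ \le\
\min\bigl\{C\,\dN\ln^2(2rn)\ln(2n),\ n\bigr\}.
\]
The lower bound holds even for trainers that never change the predictor.
\end{theorem}

To compare flagging with learning, recall that a \emph{pseudo-cube} is a finite nonempty set
$Q\subseteq\cY^m$ in which every vector has, for every $i$, a neighbor in $Q$ differing from
it exactly at coordinate $i$. A class has $\dDS=\infty$ if, for arbitrarily large $m$, its
restriction to some $m$ inputs contains a pseudo-cube. \citet[Theorem~2]{brukhim2022}
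construct a class on countable spaces with $\dN=1$ and $\dDS=\infty$.

For this class, every learning algorithm mispredicts at least $n/4$ labels in expectation
under some noiseless distribution; see \eqref{eq:unseen}. Yet under the 0--1 loss, for every
noiseless distribution, \tenure{} separates the right predictions of any trainer from the
wrong ones with $O(\log^3(2n))$ expected errors. This includes a trainer that knows the true
labels and mixes them with wrong labels chosen to fit all past data.

The next theorem shows that three features of the construction are necessary.

\begin{theorem}[What cannot be dropped]\label{thm:limits}
In each case below, for every $n$, the stated lower bound on the expected number of wrong
decisions holds for some trainer and some $P$ with $\eta=0$.
\begin{enumerate}[label=(\alph*)]
\item \textbf{Earlier predictors.} Assume (A2) and $\dDS=\infty$. A wrapper whose decision
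depends only on $X_t$, the function $g_t$, the triples $(X_s,Y_s,g_s(X_s))_{s<t}$ and its own
random seed makes at least $n/8$ wrong decisions.

\item \textbf{Labels.} For the 0--1 loss with $\tau=0$, there is a class with $\dN=1$ on which
any wrapper that observes $Z_s$ in place of $Y_s$ makes at least $n/4$ wrong decisions, even
for a fixed predictor.

\item \textbf{A bound on $r$.} Let predictions be arbitrary finite subsets $a\subseteq\cY$,
with $S(a)=a$. If $\dDS=\infty$, every wrapper makes at least $n/16$ wrong decisions, even for
a fixed predictor.
\end{enumerate}
\end{theorem}

Part (a) covers any wrapper that refits a loss model to the current predictor and
recalibrates on past performance. Part (b) covers any wrapper built from the pairs $(X,Z)$
alone, as \locus{} is, whatever its loss model.

\section{Final Remarks}

For noiseless labels and under Assumption~\ref{ass:loss}, the errors of an arbitrarily
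retrained model can be flagged at a vanishing error rate exactly when the Natarajan dimension
is finite. Data need not be withheld from training. It is enough to keep the observed labels
and the earlier versions of the model.

The result has clear limits. It is informative mainly for large label spaces, since with few
labels one can learn the label at a similar cost. Continuous responses are not covered.
Computing $q$ by enumeration is infeasible in practice, and we report no experiments. The
constant multiplying $n\eta$ is large, so Theorem~\ref{thm:main} is useful only when $\cH$ fits
well. We do not know whether that constant can be brought close to one, or what the right
power of the logarithm is.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{The potential}

Define $\varphi(W,\Omega):=\ln|\cK(W,\Omega)|-|W|\ln2$.

\begin{lemma}\label{lem:potential}
Suppose that $\dN\le d$.
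\begin{enumerate}[label=(\roman*)]
\item For every $h\in\cH$,
\[
-(\ln2)\,\#\{(x,y)\in W:y\ne h(x)\}\ \le\ \varphi(W,\Omega)\ \le\ d\ln(1+|\Omega|).
\]
\item Appending a witness $(x,y,y')$ does not decrease $\varphi$. It raises $\varphi$ by at
least
\[
(\ln2)\bigl(q(W,\Omega;x,y)+q(W,\Omega;x,y')-1\bigr).
\]
\item Let $(x_i,y_i)$ be the $i$th pair of $W$, and put
$q_i:=q(W\setminus\{i\},\Omega;x_i,y_i)$. For every set $B$ of positions,
\[
\varphi(W\setminus B,\Omega)-\varphi(W,\Omega)\ \ge\ \frac18\sum_{i\in B}(1-q_i)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If all pairs in $T$ agree with $h$, then $(T,\varnothing)$ is compatible. This gives the
lower bound. Now let $(T,J)$ be compatible. Two witnesses in $J$ cannot share an input,
because one could choose different labels from them. The witnesses in $J$ therefore satisfy the
definition of the Natarajan dimension, and $|J|\le d$. Hence
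$|\cK(W,\Omega)|\le2^{|W|}(1+|\Omega|)^d$.

(ii) The pair $(T,J+(x,y,y'))$ is compatible exactly when both $(T+(x,y),J)$ and
$(T+(x,y'),J)$ are. Let $u$ be the fraction of $\cK(W,\Omega)$ with this property. Then
$u\ge q(W,\Omega;x,y)+q(W,\Omega;x,y')-1$. The potential rises by $\ln(1+u)$, which is at least
$u\ln2$ since $u\in[0,1]$.

(iii) Draw $(T,J)$ uniformly from $\cK(W,\Omega)$. The outcomes with $i\notin T$ form
$\cK(W\setminus\{i\},\Omega)$, and those with $i\in T$ are $q_i$ times as numerous. Thus
$i\in T$ has probability $p_i=q_i/(1+q_i)$, and $\frac12-p_i\ge(1-q_i)/4$. By Pinsker's
inequality, the indicator of this event has entropy at most
\[
\ln2-2\bigl(\tfrac12-p_i\bigr)^2\ \le\ \ln2-(1-q_i)^2/8 .
\]
The pair $(T\setminus B,J)$ takes values in $\cK(W\setminus B,\Omega)$. Together with the
indicators for $i\in B$, it determines $(T,J)$. Subadditivity of entropy gives
\[
\ln|\cK(W,\Omega)|\ \le\ \ln|\cK(W\setminus B,\Omega)|
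+\sum_{i\in B}\bigl(\ln2-(1-q_i)^2/8\bigr),
\]
which rearranges to the claim.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Proposition~\ref{prop:scale}]
We pass to population versions of $\varphi$ and $q$, bound three exceptional events, and show
that the scale is good outside them.

\smallskip
\noindent\textbf{Step 1: Population potentials.}
Let $W_m$ be an auxiliary list of $m$ independent draws from $P$. For a fixed witness list
$\Omega$ and a fixed $F\subseteq\cX\times\cY$, put
\[
\Phi_m(\Omega,F):=\E\,\varphi(W_m\cap F,\Omega),
\qquad
\bar q(\Omega,F;x,y):=\E\,q(W_M\cap F,\Omega;x,y).
\]
These are deterministic functions, which we will evaluate at the random lists and filters of
the procedure. By (A1), $|C_c(x)|\le rn$, so every witness list that occurs has length at most
$rn^2$. For such lists, Lemma~\ref{lem:potential}(i) gives
\begin{equation}\label{eq:range}
-m\eta\ln2\ \le\ \Phi_m(\Omega,F)\ \le\ D .
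\end{equation}
By parts (ii) and (iii), $\Phi_m$ does not decrease when $\Omega$ grows or $F$ shrinks. Part
(ii) also gives
\begin{equation}\label{eq:witness}
\Phi_M(\Omega+(x,y,y'),F)-\Phi_M(\Omega,F)
\ \ge\ (\ln2)\bigl(\bar q(\Omega,F;x,y)+\bar q(\Omega,F;x,y')-1\bigr).
\end{equation}
Next let $F'\subseteq F$. Apply part (iii) to $W_{M+1}\cap F$, deleting the pairs that lie in
$F\setminus F'$. Each entry of $W_{M+1}$ is independent of the other $M$ entries. Taking
expectations and using Jensen's inequality,
\begin{equation}\label{eq:filter}
\Phi_{M+1}(\Omega,F')-\Phi_{M+1}(\Omega,F)
\ \ge\ \frac{M+1}{8}\int_{F\setminus F'}\bigl(1-\bar q(\Omega,F;x,y)\bigr)^2\,dP(x,y).
\end{equation}
Below we abbreviate $\bar q_c(x,y):=\bar q(\Omega_c^*,F_c;x,y)$.

\smallskip
\noindent\textbf{Step 2: Sampling error.}
Let $E_1$ be the event that $|\widehat q_c(X,y)-\bar q_c(X,y)|>0.05$ for some stage $c$ and
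some $y\in C_c(X)\cup\{Y\}$. Condition on $(X,Y)$ and on the run up to and including the draw
of $I_c$. This fixes $C_c$, $\Omega_c^*$ and $F_c$, while $W^1,\dots,W^R$ remain independent
copies of $W_M$. Hoeffding's inequality and a union bound give
\[
\Pr(E_1)\ \le\ n\,(rn+1)\cdot2e^{-R/200}\ \le\ \frac{4rn^2}{(2rn)^3}\ \le\ \frac1{2n}
\ \le\ \frac DM .
\]

\smallskip
\noindent\textbf{Step 3: Correct labels that fail.}
Let $G_c:=\{(x,y)\in F_c\setminus F_{c+1}:\bar q_c(x,y)<0.8\}$, and let $E_2$ be the event that
$(X,Y)\in G_c$ for some $c$. By \eqref{eq:filter}, on every run,
\[
\Phi_{M+1}(\Omega_c^*,F_{c+1})-\Phi_{M+1}(\Omega_c^*,F_c)\ \ge\ \frac{M+1}{200}\,P(G_c).
\]
The list $\Omega_{c+1}^*$ extends $\Omega_c^*$, so
$\Phi_{M+1}(\Omega_c^*,F_{c+1})\le\Phi_{M+1}(\Omega_{c+1}^*,F_{c+1})$. The left-hand sides
therefore sum to at most the length of the range in \eqref{eq:range}. Since $(X,Y)$ is
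independent of the run,
\[
\Pr(E_2)\ \le\ \E\sum_cP(G_c)\ \le\ 200\Bigl(\frac DM+\eta\ln2\Bigr).
\]

\smallskip
\noindent\textbf{Step 4: Wrong labels that pass.}
For $0\le i<M$, let $A_{c,i}$ be the set of pairs $(x,y)$ such that
\[
\bar q(\Omega_{c,i},F_c;x,y)\ge0.7
\quad\text{and}\quad
\bar q(\Omega_{c,i},F_c;x,y')\ge0.7\ \text{ for some }y'\in C_c(x)\setminus\{y\}.
\]
Let $E_3$ be the event that $(X,Y)\in A_{c,I_c}$ for some $c$. The set $A_{c,i}$ is determined
before the $(i+1)$st pair of stage $c$ is drawn. If that pair lies in $A_{c,i}$, then one of the
witnesses that it contributes would, on its own, raise $\Phi_M(\cdot,F_c)$ by at least
$0.4\ln2>1/4$, by \eqref{eq:witness}. The order of a witness list does not affect $\Phi_M$, and the
other witnesses cannot lower it. Hence
\[
\E\bigl[\Phi_M(\Omega_{c,i+1},F_c)-\Phi_M(\Omega_{c,i},F_c)\bigr]\ \ge\ \tfrac14\,\E P(A_{c,i}).
\]
Between stages, $\Phi_M(\Omega_{c,M},F_c)\le\Phi_M(\Omega_{c+1,0},F_{c+1})$. Summing and using
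\eqref{eq:range},
\[
\sum_c\sum_{i=0}^{M-1}\E P(A_{c,i})\ \le\ 4\,(D+M\eta\ln2).
\]
The index $I_c$ is uniform and independent of $A_{c,0},\dots,A_{c,M-1}$. Therefore
\[
\Pr(E_3)\ \le\ \sum_c\E P(A_{c,I_c})\ \le\ 4\Bigl(\frac DM+\eta\ln2\Bigr).
\]

\smallskip
\noindent\textbf{Step 5: Conclusion.}
Suppose that none of $E_1,E_2,E_3$ occurs. If $(X,Y)$ first failed a test in stage $c$, it would
lie in $F_c\setminus F_{c+1}$ and, outside $E_1$, would satisfy $\bar q_c(X,Y)<0.8$. That is
$E_2$. So $(X,Y)$ passes every test, and $\bar q_c(X,Y)\ge0.7$ for all $c$. If $(X,y')$ passed in
stage $c$ for some $y'\in C_c(X)\setminus\{Y\}$, we would also have $\bar q_c(X,y')\ge0.7$. That
is $E_3$.

Thus no label other than $Y$ is certified at $X$, and $Y$ is certified in the first stage in which
it is a candidate. The scale is good for $(X,Y)$. Adding the three probabilities and using
$204\ln2<142$ completes the proof.
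\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The functions $g_t$ and $U_t$ are determined before $(X_t,Y_t)$ is drawn. Consequently,
$\E N_n=\E N(X,Y)$, where $(X,Y)\sim P$ is independent of the run, and $N(x,y)$ counts the rounds
$t$ in which $g_t$ and $U_t$ would score the pair $(x,y)$ incorrectly.

Fix the run and $(x,y)$. A round $t$ is counted by $N(x,y)$ only if one of the following holds:
\begin{enumerate}[label=(\Roman*)]
\item a label other than $y$ has a live certificate at $x$;
\item $y\in S(g_t(x))$, and $y$ has no live certificate at $x$.
\end{enumerate}
A good scale never causes (I). A bad scale $2^j$ issues at most one certificate at $x$, so it
causes (I) in at most $4\ell_j$ rounds.

For (II), let $s$ be the first round with $y\in S(g_s(x))$. If there is none, (II) never occurs.
At most $2\ell_0$ rounds satisfy $0\le t-s<2\ell_0$. Every later round $t\le n$ satisfies
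$2\ell_j\le t-s<4\ell_j$ for a unique $j\ge0$, and scale $2^j$ is in use because $2\ell_j\le n$.
At that scale, $y$ is first a candidate in stage $\lceil s/\ell_j\rceil+1$. This stage ends in a
round $u$ with $s<u<s+2\ell_j$, so that $u<t\le u+4\ell_j$. If the scale is good, it certifies
$y$ in that stage, and the certificate is live in round $t$. If it is bad, it accounts for at
most $2\ell_j$ such rounds.

Combining the two cases,
\[
N(x,y)\ \le\ 2\ell_0+6\sum_j\ell_j\,\mathbf 1\{\text{scale }2^j\text{ is bad for }(x,y)\}.
\]
There are at most $\log_2n$ scales, and $\sum_j\ell_j\le n$. Proposition~\ref{prop:scale} now
gives
\[
\E N_n\ \le\ 2(R+1)+1230\,(R+1)\,D\log_2n+852\,n\eta .
\]
The claim follows from $R+1\le603\ln(2rn)$ and $D\le2d\ln(2rn)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:guard}]
If round $t$ is accepted, then $B_t\le B_{t-1}+1\le\alpha t$. Otherwise $B_t=B_{t-1}$, and the
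bound follows by induction. Every round counted by $B_n$ is incorrectly scored, so
$B_n\le N_n$. The guard overrules the default rule in round $t$ only if
$\alpha t<B_{t-1}+1\le N_n+1$. This happens in at most $(N_n+1)/\alpha$ rounds.
\end{proof}

\subsection{Lower bounds}

Under (A2), fix for every unordered pair of distinct labels a prediction $a\{y,y'\}$ for which
exactly one of them is acceptable. For $y=y'$, let $a\{y,y'\}$ be one fixed prediction.

\begin{proof}[Proof of Theorem~\ref{thm:char}]
The upper bound follows from Theorem~\ref{thm:main}. For the lower bound, let
$m=\min\{\dN,n\}$, and take $x_i,y_i,y_i'$ for $i\le m$ as in the definition of $\dN$. Let $X$ be
uniform on these inputs, and fix $g(x_i)=a\{y_i,y_i'\}$. Choose the true label at each $x_i$ from
$\{y_i,y_i'\}$ by an independent fair coin. Every outcome gives $\eta=0$.

On the first visit to an input, any decision is wrong with probability $1/2$. The expected number
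of inputs visited is $m(1-(1-1/m)^n)\ge(1-1/e)m$. The expected number of wrong decisions is thus
at least $m/4$ on average over the coins, and hence for some outcome.
\end{proof}

The next proof uses a common construction. If $\dDS=\infty$, take $m\ge2n$ inputs on which $\cH$
contains a pseudo-cube $Q$. Draw $h$ uniformly from $Q$, let $X$ be uniform on these inputs, and
put $Y=h(X)$. Call $X_t$ \emph{new} if it differs from all earlier inputs. Then
\begin{equation}\label{eq:unseen}
\begin{minipage}{0.85\linewidth}
$X_t$ is new with probability at least $1/2$. In that case, given $X_1,\dots,X_t$ and the values
of $h$ at all inputs other than $X_t$, the label $h(X_t)$ is uniform on at least two values.
\end{minipage}
\end{equation}
In particular, any guess of $Y_t$ based on $X_t$ and the earlier pairs is wrong with probability
at least $1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:limits}]
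(a) Use the construction above. In round $t$, the trainer draws a fresh $h_t'$ uniformly from the
vectors of $Q$ that fit the earlier pairs. It releases $g_t(x)=a\{h(x),h_t'(x)\}$ on the $m$ inputs,
and a fixed prediction elsewhere.

Each earlier value $g_s(X_s)$ is a function of the observed pairs and of independent randomness.
Given $X_t$, the earlier triples and the wrapper's seed, the vectors $h$ and $h_t'$ are therefore
independent and identically distributed. Swapping them leaves $g_t$, and hence the decision,
unchanged. When $h(X_t)\ne h_t'(X_t)$, the swap reverses the correct decision. By
\eqref{eq:unseen}, these two labels differ with probability at least $1/4$. Each decision is thus
wrong with probability at least $1/8$. Sum over $t$ and fix a suitable $h$.

(b) We use a class of the type introduced by \citet{daniely2015}. Let $\cX=\mathbb N$, and let the
labels be the finite subsets of $\mathbb N$ together with a symbol $\star$. For each finite $A$, set
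$h_A(x)=A$ if $x\in A$, and $h_A(x)=\star$ otherwise. A label other than $\star$ at one input
determines the whole function, so $\dN=1$. For $g\equiv\star$, we have $Z=\mathbf 1\{X\in A\}$. Take
$X$ uniform on $\{1,\dots,n\}$, and let $A$ be a uniformly random subset of this set. At a new input,
$Z$ is a fair coin independent of the earlier losses. The count in the proof of
Theorem~\ref{thm:char} gives the bound $n/4$.

(c) Use the pseudo-cube construction again. Independently of $h$, form a set $a$ by including each
label that occurs in $Q$ independently with probability $1/2$, and let $g\equiv a$. Suppose that
$X_t$ is new, and reveal to the wrapper all other values of $h$. Then $h(X_t)$ is uniform on $k\ge2$
labels. If $p$ is the fraction of them that lie in $a$, any decision is wrong with probability at
least $\min\{p,1-p\}\ge p(1-p)$. Averaging over $a$,
\[
\E[p(1-p)]=\tfrac14(1-1/k)\ge\tfrac18 .
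\]
By \eqref{eq:unseen}, each decision is wrong with probability at least $1/16$. Sum over $t$ and fix
suitable $a$ and $h$.
\end{proof}

\end{document}
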